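# A Staircase Law for Decentralized Stochastic Bilevel Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized stochastic bilevel optimization, $K$ networked agents with $T$ samples each tune the hyperparameters of a shared model. Existing guarantees grow with the total gradient variance, and are uninformative when $KT$ is below the number $d$ of model parameters. We determine the minimax risk in this regime for ridge-regularized linear predictors with unknown sub-Gaussian features. The training loss must be convex, but neither loss needs to be differentiable.

The risk is a staircase. For every integer $b\ge1$, it converges to a constant $\epsilon_b$ throughout the range $d^{1-1/b}\ll KT\ll d^{1-1/(b+1)}$. This constant is the risk of a learner who is told finitely many *tree moments* of the data and nothing else. A gossip algorithm attains it on every connected network, and no estimator does better even with pooled data. The heights $\epsilon_b$ tend to zero, and for logistic regression they equal $\exp(-\Theta(\sqrt b))$.

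## 1 Introduction

Bilevel optimization is the standard formulation of hyperparameter tuning: an inner problem fits a model and an outer problem evaluates it. Yang, Zhang and Wang (2022) formulated its decentralized stochastic version (DSBO),

$$\min_{x\in X}F(x)=\frac1K\sum_{k=1}^K f^k(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}\frac1K\sum_{k=1}^K g^k(x,y).\tag{1}$$

They asked how the sample complexity depends on accuracy and on the network. They obtained leading error terms $O(1/\sqrt{KT})$ for nonconvex $F$ and $O(1/(KT))$ under a PL condition.

These bounds contain the total variance of the inner gradient, which is of order $d$ for isotropic features. When $KT\ll d$, the inner solution cannot in general be estimated at all, since estimating a Gaussian mean is a special case. But Problem (1) asks only for $x$.

### 1.1 Example applications

Let agent $k$ draw features $a\in\mathbb R^d$ and a label $z$ from its own law $P^k$. We study

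$$f^k(x,y)=\mathbb E_{P^k}\varphi(x,\langle a,y\rangle,z),\qquad g^k(x,y)=\mathbb E_{P^k}\ell(x,\langle a,y\rangle,z)+\tfrac{\lambda(x)}2\|y\|^2.\tag{2}$$

The label may record the class, the data source, and whether the sample is for training or validation.

**Weight decay.** With $\lambda(x)=x$, Problem (1) tunes logistic regression or a support vector machine.

**Data mixtures.** When $x$ weights the training losses of several sources, Problem (1) selects the mixture that best serves a target distribution.

### 1.2 Challenges in high dimension

1. An accurate estimate of $y^*(x)$ is unavailable, so there is nothing to substitute into the hypergradient formula.
2. Even a small sample carries weak information about the relevant directions. An algorithm can use it to extract weaker information about further directions, and so on. A lower bound must cover all such strategies.
3. The hard instances are easily distinguished from pure noise, so the usual second-moment comparison with noise fails.

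We address two questions:

> *(i) What is the best accuracy that $KT\ll d$ samples allow?*
>
> *(ii) Which statistics should the network compute to reach it?*

Our starting point is a device of Yang et al., who approximate an inverse Hessian by multiplying $b$ separately sampled, network-averaged Hessians. For the squared loss, such a product expands into inner products of samples arranged along a path. We let the path branch into a tree. We then prove that trees with at most $b$ vertices contain everything of minimax value until $KT$ reaches $d^{1-1/(b+1)}$. This converse is the main contribution, and it identifies the limiting risk exactly.

## 2 Related Works

Later work on DSBO removed matrix communication (Chen et al., 2022), and recent bilevel lower bounds concern oracles with bounded total variance (Gu et al., 2026). El Khoury et al. (2026) debias hypergradients using consistent nuisance estimates. Lin et al. (2024) and Chang and Kuchibhotla (2026) debias smooth functionals when the sample size exceeds the effective dimension. Chen, Liu and Mukherjee (2024) treat well-specified generalized linear models in the proportional regime.

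The closest work is by Kong and Valiant (2018). Using path statistics, they estimate the residual variance of well-conditioned least squares to error $e^{-\Theta(b)}$ from $O(d^{1-1/b})$ samples, and they prove a lower bound of the same form. Their classification result assumes a Gaussian logistic model, and they leave general losses open. Our variance calculation extends theirs from paths to trees. To our knowledge, the general converse and the exact limiting risk are new.

| Work | Problem | Total samples | Result |
|---|---|---|---|
| Yang et al. | Smooth DSBO | $\gg d$ for isotropic features | Upper bounds |
| Kong and Valiant | Least-squares residual variance | $\ll d$ | Error bounds of matching form |
| This work | (1)–(2), general losses | $d^\alpha$, $0<\alpha<1$ | Exact limiting risk, except at $\alpha=1-1/b$ |

*Table 1: Regimes covered by earlier results and by this paper.*

Several ingredients have precedents. Expansions over rooted trees go back to Butcher (1963). Trees also describe approximate message passing (Bayati et al., 2015) and optimal constant-degree estimators in spiked models (Montanari and Wein, 2022). Our converse has no degree restriction. Lower bounds by moment matching appear in Lepski et al. (1999) and Bandeira et al. (2020). Revealing Gaussian observations in stages is in the spirit of stochastic localization (Eldan, 2013).

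## 3 Problem Setup

Fix a finite label set $\mathcal Z$. Let $\mathcal P_d$ be the set of laws on $\mathbb R^d\times\mathcal Z$ satisfying $\mathbb Ee^{\langle u,a\rangle}\le2e^{\|u\|^2/2}$ for all $u$, and let $\mathcal P=\bigcup_d\mathcal P_d$. Another feature scale can be absorbed into $\lambda$.

**Assumption 3.1 (Sampling).** The agents independently draw $T$ i.i.d. samples each. Their average law $P=\frac1K\sum_kP^k$ belongs to $\mathcal P_d$.

**Assumption 3.2 (Gossip).** In one round, agent $k$ receives the weighted sum $\sum_jw_{kj}q_j$ of the messages $q_j$. The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\|W-\frac1K\mathbf1\mathbf1^\top\|^2=\rho<1$.

**Assumption 3.3 (Losses).** The set $X\subset\mathbb R^{d_x}$ is compact, and $\lambda:X\to(0,\infty)$ is continuous. The functions $\ell(x,t,z)$ and $\varphi(x,t,z)$ are continuous and bounded in absolute value by $B(1+t^2)$, and $\ell$ is convex in $t$. None of these objects depends on $d$.

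The objective depends only on $P$, so we write $F_P$ and $e_P(x)=F_P(x)-\min_XF_P$. The minimax risk is

$$\mathcal R=\inf_{\hat x}\ \sup_{P^1,\dots,P^K}\mathbb E\,e_P(\hat x),$$

where the infimum covers all randomized algorithms. Seeing a sample is at least as informative as querying derivatives of its loss.

**Tree moments.** A *tree* is a finite rooted tree with vertices labelled in $\mathcal Z$. Its number of vertices is $|\tau|$. If $\tau$ has root label $\zeta$ and subtrees $\tau_1,\dots,\tau_c$, where $c\ge0$, define recursively

$$m_\tau=\mathbb E\Big[\mathbf 1_{z=\zeta}\prod_{i=1}^c\langle a,v_{\tau_i}\rangle\Big],\qquad v_\tau=\mathbb E\Big[\mathbf 1_{z=\zeta}\prod_{i=1}^c\langle a,v_{\tau_i}\rangle\,a\Big].\tag{3}$$

Equivalently, place an independent sample at each vertex. Then $m_\tau$ is the expected product of the label indicators and of the inner products along edges. In particular, $\langle v_\tau,v_{\tau'}\rangle$ is the moment of a tree with $|\tau|+|\tau'|$ vertices.

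Let $\mathbf m_b(P)=(m_\tau)_{|\tau|\le b}$, a vector whose length does not depend on $d$. For a nonempty $S\subset\mathcal P$, put

$$\operatorname{val}(S)=\min_\pi\sup_{P\in S}\int e_P\,d\pi,\qquad \epsilon_b=\sup_u\operatorname{val}\{P\in\mathcal P:\mathbf m_b(P)=u\}.$$

Here $\pi$ ranges over probability measures on $X$, and $u$ over attainable moment vectors. Thus $\epsilon_b$ is the minimax risk of a learner who knows only $\mathbf m_b(P)$.

## 4 Algorithm

Fix $b$ and a mesh $\delta>0$, and let $S(u,\delta)=\{P\in\mathcal P:\|\mathbf m_b(P)-u\|_\infty\le\delta\}$. For each point $u$ of the $\delta$-grid, choose $\pi_u$ attaining $\operatorname{val}S(u,\delta)$, or any $\pi_u$ if this set is empty. Tree moments are bounded on $\mathcal P$, so these choices form a finite table that depends on neither $d$ nor the network.

**Algorithm 1 (Gossip over trees).**

1. Each agent forms $b$ disjoint batches of $\lfloor T/b\rfloor$ samples.
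2. For each tree with at most $b$ vertices, assign a different batch index to each vertex.
3. Evaluate (3) from the leaves to the root. At each vertex, replace the expectation by the network-wide average over that vertex's batch. This gives $\hat m_\tau$.
4. Round $(\hat m_\tau)$ to the nearest grid point $u$ and output $\hat x\sim\pi_u$.

The averages can be computed exactly by a standard convergecast. Divide the agents into layers by distance from agent 1, and let $c_k>0$ be the total weight from agent $k$ to the preceding layer. Both are learned by gossiping indicators. Starting with the farthest layer, its agents send their current values divided by $c_k$, all others send zero, and the preceding layer adds what it receives. By symmetry of $W$, agent 1 ends with the total, which is sent back layer by layer.

The diameter is $O(\log K/\sqrt{1-\rho})$. Indeed, a Chebyshev polynomial $q$ of that degree has $q(1)=1$ and $|q|<1/K$ on $[-\sqrt\rho,\sqrt\rho]$, so all entries of $q(W)$ are positive (cf. Chung et al., 1994). Algorithm 1 therefore takes $O_b(\log K/\sqrt{1-\rho})$ rounds, with messages in $\mathbb R^d$.

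## 5 Theory

All limits are as $d\to\infty$, with $K$, $W$ and $T$ depending arbitrarily on $d$.

### 5.1 General losses

**Theorem 5.1 (Staircase law).** *Suppose Assumptions 3.1–3.3 hold, and fix $b\ge1$.*

*(a) If $T\ge b$ and $KT/d^{1-1/b}\to\infty$, then $\limsup\mathcal R\le\epsilon_b$. Algorithm 1 attains this bound up to an error that vanishes with $\delta$.*

*(b) If $KT/d^{1-1/(b+1)}\to0$, then $\liminf\mathcal R\ge\epsilon_b$, even if the agents have identical laws and pool their data.*

*(c) The sequence $\epsilon_b$ is nonincreasing and tends to zero.*

*In particular, $\mathcal R\to\epsilon_b$ when the conditions of both (a) and (b) hold.*

**Sample complexity.** Let $b\ge2$ and $\epsilon_b<\epsilon<\epsilon_{b-1}$. Applying (a) at $b$ and (b) at $b-1$ shows that the optimal per-agent sample complexity for global accuracy $\epsilon$ is

$$\Theta\big(1+d^{1-1/b}/K\big).\tag{4}$$

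The constants do not depend on $d$ or on the network. Outside the countable set $\{\epsilon_b\}$, the only possible exponents of $d$ are $0,\frac12,\frac23,\frac34,\dots$

**Effect of the network.** The speedup in (4) is linear, and the topology affects only the number of rounds. Accuracy, however, improves in jumps. Along one step, multiplying $K$ by nearly $d^{1/(b(b+1))}$ leaves the limiting risk unchanged.

Part (b) rests on a statement that involves no loss function. For a law $P$ of $(\theta,z)\in\mathbb R^p\times\mathcal Z$, let $\mathcal D_{n,d}(P)$ be the law of

$$(U\theta_i+G_i,\ z_i)_{i\le n}.$$

Here $(\theta_i,z_i)\sim P$, $G_i\sim N(0,I_d)$, and the unobserved matrix $U\in\mathbb R^{d\times p}$ has $N(0,1/d)$ entries, all independently.

**Theorem 5.2 (Only trees are visible).** *Let $P,P'$ be fixed finite-dimensional sub-Gaussian laws, of any scale, with $\mathbf m_b(P)=\mathbf m_b(P')$. If $n=o(d^{1-1/(b+1)})$, then*

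$$\operatorname{TV}\big(\mathcal D_{n,d}(P),\mathcal D_{n,d}(P')\big)\to0.$$

The proof simulates the entire sample from weak Gaussian observations of the $\theta_i$ and of $U$. Those observations are independent across samples, so their divergences add. This gives the sharp threshold.

### 5.2 Logistic regression

Let $\ell_0(t)=\log(1+e^{-t})$, and let $z$ consist of a class $\varsigma=\pm1$ and a training or validation flag. Take $\ell=\mathbf1_{\rm train}\ell_0(\varsigma t)$, $\varphi=\mathbf1_{\rm val}\ell_0(\varsigma t)$ and $\lambda(x)=x$, on a nondegenerate compact interval $X\subset(0,\infty)$.

**Theorem 5.3.** *There are constants $c,C>0$, depending only on $X$, such that*

$$e^{-C\sqrt b}\le\epsilon_b\le Ce^{-c\sqrt b}\qquad(b\ge1).$$

*Hence the staircase has infinitely many steps, and (4) holds with $b=\Theta(\log^2(1/\epsilon))$.*

## 6 Conclusion

With polynomially fewer samples than parameters, the minimax risk of (1)–(2) is determined by tree moments, and products of independent network averages estimate these moments at the optimal threshold. The result is asymptotic in $d$ at fixed accuracy, and we do not bound the cost of constructing the decision table. The shape of the transition at $KT\asymp d^{1-1/b}$ remains open, as does the case of a growing number of hyperparameters.

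# Supplementary Material

**Outline.** Section A proves the approximation and compactness lemmas. Section B proves Theorem 5.2, Section C proves Theorem 5.1, and Section D proves Theorem 5.3.

## A Notation and Technical Lemmas

Constants $c,C$ may change between lines and never depend on $d$, $n$ or the network. Write $f,g$ for the averaged objectives. On $\mathcal P$ we have $\|\langle a,u\rangle\|_{L^q}\le C\sqrt q\,\|u\|$ for $q\ge1$.

A *tree polynomial of size $b$* is a vector $\sum_{|\tau|\le b}c_\tau v_\tau(P)$ whose coefficients do not depend on $P$. Suppose $y_1,\dots,y_r$ have sizes $b_1,\dots,b_r$ and $\chi$ is a function of the label. By (3), $\mathbb E[\chi(z)\prod_i\langle a,y_i\rangle\,a]$ is a tree polynomial of size $1+\sum_ib_i$. Without the last factor $a$, it is a linear combination of tree moments with at most that many vertices.

**Lemma A.1.** *The following hold uniformly over $\mathcal P$.*

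*(i) The functions $y_P^*$ and $F_P$ are bounded and equicontinuous on $X$.*

*(ii) If $(a,z)\sim P$ and $(a',z)\sim P'$ are coupled with $\sup_{\|u\|\le1}\|\langle a-a',u\rangle\|_{L^2}\to0$, then $\|F_P-F_{P'}\|_\infty\to0$.*

*(iii) For every continuous $\psi$ of at most quadratic growth and all $R,\eta>0$, some polynomial $q$ satisfies $\|(\psi-q)(\langle a,y\rangle)\|_{L^2}\le\eta$ whenever $\|y\|\le R$.*

*Proof.* Convexity and quadratic growth bound the subgradients of $\ell$ by $C(1+|t|)$. So $g$ has a bounded subgradient at $y=0$, and strong convexity bounds $y^*$.

For bounded $y$, the variables $\langle a,y\rangle$ have bounded fourth moments. Truncating them and using uniform continuity of the losses on compact sets shows that $f$ and $g$ change uniformly little under small changes of $x$, and under small $L^2$ changes of $\langle a,y\rangle$. If two $\mu$-strongly convex functions differ by at most $\eta$ on a ball containing both minimizers, those minimizers are within $\sqrt{2\eta/\mu}$. This proves (i) and (ii).

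For (iii), the uniform tail bound lets us replace $\psi$ by a compactly supported continuous function, and then by its periodic extension with a long period. Approximate this uniformly by a trigonometric polynomial. Finally, Taylor-expand each exponential. The remainder of order $j$ has $L^2$ norm at most $(C\sqrt j)^j/j!\to0$. ∎

**Lemma A.2.** *For each $\eta>0$ there is a $b$ with the following property. For all $x\in X$ and $P\in\mathcal P$, the vector $y_P^*(x)$ is within $\eta$ of a tree polynomial of size $b$ whose coefficients depend only on $x$, and*

$$|F_P(x)-\langle\mathbf c(x),\mathbf m_b(P)\rangle|\le\eta$$

*for a bounded function $\mathbf c$.*

*Proof.* By Lemma A.1(i), it suffices to treat the finitely many points of a net of $X$. Fix one.

Replace $\ell$ by its Moreau envelope $\min_s\{\ell(x,s,z)+\frac M2(t-s)^2\}$. This changes it by at most $C(1+t^2)/M$, so the new minimizer $\tilde y$ is uniformly close to $y^*$ for large $M$. The derivative $\psi$ of the envelope is nondecreasing and Lipschitz. For a small step size $\alpha$, the map

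$$y\mapsto y-\alpha\big(\mathbb E[\psi(\langle a,y\rangle,z)a]+\lambda(x) y\big)$$

contracts by a factor $1-\kappa$ that does not depend on $P$.

Let $R$ bound $\|\tilde y\|$. Using Lemma A.1(iii), replace $\psi$ by a polynomial with error $\eta'$ on the ball of radius $2R+1$. The resulting iterates from $y_0=0$ are tree polynomials. While they remain in that ball,

$$\|y_{j+1}-\tilde y\|\le(1-\kappa)\|y_j-\tilde y\|+C\eta'.$$

For small $\eta'$ they never leave it, and finitely many steps give any prescribed accuracy. For the second claim, apply Lemma A.1(iii) to $\varphi$ and substitute this approximation of $y^*$. ∎

**Lemma A.3.** *For every $b$, we have $\sup_u\operatorname{val}S(u,\delta)\to\epsilon_b$ as $\delta\to0$.*

*Proof.* We first show that, for any $\eta>0$, every sequence $P_i\in\mathcal P$ has a subsequence and a law $P\in\mathcal P$ such that

$$\mathbf m_b(P_i)\to\mathbf m_b(P),\qquad\limsup_i\|e_{P_i}-e_P\|_\infty\le4\eta.\tag{5}$$

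Take $b'\ge b$ as in Lemma A.2. Project the features of $P_i$ onto $\operatorname{span}\{v_\tau(P_i):|\tau|\le b'\}$. By induction in (3), this preserves $\mathbf m_{b'}$. The span has bounded dimension, so the projected laws can be regarded as elements of one $\mathcal P_p$. This set is weakly compact, and moments are continuous on it by uniform integrability. Any subsequential limit satisfies (5) by Lemma A.2.

The supremum in the lemma is at least $\epsilon_b$. Suppose $\operatorname{val}S(u_i,\delta_i)>\epsilon_b+5\eta$ with $\delta_i\to0$. Pass to a subsequence with $u_i\to u$. By (5), the set $S(u,0)$ is nonempty. Let $\pi$ attain its value, and choose $P_i\in S(u_i,\delta_i)$ with $\int e_{P_i}d\pi>\epsilon_b+5\eta$. Then (5) gives $P\in S(u,0)$ with $\int e_Pd\pi\ge\epsilon_b+\eta$, a contradiction. ∎

## B Proof of the Indistinguishability Theorem

Assume the hypotheses of Theorem 5.2 and put $h=\sqrt{n/d}$. Then

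$$h\to0,\qquad nh^{2b}=n^{b+1}/d^b\to0.\tag{6}$$

Constants in this section may depend on $P,P',b$. Rotating $\theta$ or appending zero coordinates does not change $\mathcal D_{n,d}$.

### B.1 Common coordinates

Given integer grades $l_1,\dots,l_p$, the *weight* of a monomial $\theta^\alpha$ is $\sum_r\alpha_rl_r$.

**Lemma B.1.** *After rotations and padding, both laws live on the same $\mathbb R^p$, with grades $l_r\in\{1,\dots,b+1\}$, such that for every label $\zeta$:*

*(i) under either law, $\mathbb E[\mathbf1_{z=\zeta}\theta^\alpha\theta_r]=0$ if $\theta^\alpha$ has weight less than $l_r-1$;*

*(ii) $\mathbb E[\mathbf1_{z=\zeta}\theta^\alpha]$ is the same under both laws if $\theta^\alpha$ has weight at most $b-1$.*

*Proof.* For each law let $V_l=\operatorname{span}\{v_\tau:|\tau|\le l\}$, with $V_0=\{0\}$. Choose an orthonormal basis adapted to $V_1\subset\dots\subset V_b$. Give grade $l$ to the basis vectors in $V_l\ominus V_{l-1}$, and grade $b+1$ to those in $V_b^\perp$.

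A monomial of weight $w\le b$ is a linear combination of products $\prod_i\langle\theta,v_{\tau_i}\rangle$ with $\sum_i|\tau_i|\le w$. Hence $\mathbb E[\mathbf1_{z=\zeta}\theta^\alpha\theta]\in V_{w+1}$, which proves (i).

The vectors $v_\tau$ with $|\tau|\le b/2$ have the same Gram matrix under both laws. We can therefore use the same linear combinations of them for the basis vectors of grade at most $b/2$. In each higher grade, append zero coordinates to equalize the dimensions. This preserves (i).

Now let $\theta^\alpha$ have weight at most $b-1$. If all its variables have grade at most $b/2$, the expectation in (ii) is the same linear function of $\mathbf m_b$ under both laws. Otherwise it has a factor $\theta_r$ with $l_r>b/2$. The other factors have total weight at most $b-1-l_r<l_r-1$, so both expectations vanish by (i). ∎

### B.2 Weak observations of one sample

Fix $c_1,\dots,c_b>0$. At stage $j=1,\dots,b$, observe $o_j\in\mathbb R^p$ with

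$$o_{jr}=c_jh^{\max(j,l_r)}\theta_r+N(0,1),$$

using independent noises. Write $o=(o_1,\dots,o_b)$. Set $\mu_0=0$ and $\mu_j=\mathbb E_P[\theta\mid z,o_1,\dots,o_{j-1}]$ for $1\le j\le b$. We use these same functions of the observations when the true law is $P'$.

**Lemma B.2.** *For small $h$ and $Q\in\{P,P'\}$:*

*(i) $\mathbb E_P(\mu_{jr}-\mu_{j-1,r})^2\le C_jh^{2\max(j,l_r)-2}$, where $C_j$ does not depend on $c_j,\dots,c_b$;*

*(ii) the $\chi^2$ divergence between the two laws of $(z,o)$ is at most $Ch^{2b}$;*

*(iii) $\mathbb E_Q\|\mathbb E_Q[\theta\mid z,o]-\mu_b\|^2\le Ch^{b-1}$, and each moment of $\theta-\mu_b$ under $Q$ stays bounded as $h\to0$.*

*Proof.* Label probabilities agree, because they are the one-vertex tree moments. Condition on a label of positive probability.

Write the observations from any initial set of stages as $D\theta+N(0,I)$. For a signed measure $\nu$, define

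$$L_\nu(o)=\int e^{\langle D\theta,o\rangle-\|D\theta\|^2/2}d\nu=\sum_\alpha\frac{\mathrm{He}_\alpha(o)}{\alpha!}\int(D\theta)^\alpha d\nu,$$

where $\mathrm{He}_\alpha$ are the Hermite polynomials. Under $Q$, the observations have density $L_Q$ relative to the standard Gaussian, and the posterior mean of $\theta_r$ is $L_{\theta_rQ}/L_Q$.

Call the power of $h$ in $(D\theta)^\alpha$ the *order* of the term. The order is at least $|\alpha|$ and at least the weight of the monomial in $\theta$. It is at least $j$ if the term involves stage $j$.

Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^q}\le(q-1)^{|\alpha|/2}\sqrt{\alpha!}$ for $q\ge2$. For $\nu=Q$ or $\theta_rQ$, moments of degree $s$ are at most $C^{s+1}\sqrt{s!}$. Since $|\alpha|!/\alpha!\le(bp)^{|\alpha|}$, any collection of terms of order at least $w$ has Gaussian $L^q$ norm at most

$$\sum_{s\ge0}C^{s+1}h^{\max(s,w)}=O(h^w).\tag{7}$$

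Jensen's inequality gives $L_Q(o)\ge e^{-C(1+\|o\|)}$. Thus $L_Q$, $1/L_Q$ and $L_{\theta_rQ}$ have bounded $L^q$ norms for each fixed $q$. By Hölder's inequality, if the numerators and denominators of two posterior means differ only in terms of order at least $w$, the means differ by $O(h^w)$ in $L^2$ under either law. The same bounds prove the moment assertion in (iii).

For (i), Lemma B.1(i) removes all terms of order below $l_r-1$ from $L_{\theta_rP}$. So $\mu_{jr}$ and $\mu_{j-1,r}$ are both $O(h^{l_r-1})$ in $L^2$. For $j\ge2$, their numerators and denominators differ only in terms involving stage $j-1$, so their difference is also $O(h^{j-1})$. Only stages before $j$ enter these bounds.

For (ii), Lemma B.1(ii) removes all terms of order below $b$ from $L_P-L_{P'}$. Apply (7) and Hölder's inequality to $(L_P-L_{P'})^2/L_P$.

For (iii), the two parts of Lemma B.1 together show that every nonzero term of $L_{\theta_rP}-L_{\theta_rP'}$ has order at least

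$$\max(l_r-1,\ b-l_r)\ge(b-1)/2.$$

The denominators differ in order at least $b$. Omitting the last stage also changes only terms of order at least $b$. ∎

### B.3 An undetectable remainder

**Lemma B.3.** *Let $R\in\mathbb R^{n\times p}$ have independent rows of norm at most $H$, where $H\ge1$. Let $Y\in\mathbb R^{d\times p}$ have independent centered Gaussian entries of variance at most $1/d$, and let $G\in\mathbb R^{n\times d}$ have i.i.d. $N(0,\frac12)$ entries. Suppose the three matrices are independent. If $nH^4/d\to0$ and $\|\mathbb ER\|_F^4/d\to0$, then $\operatorname{TV}(RY^\top+G,\,G)\to0$.*

*Proof.* We use the second-moment method (Ingster and Suslina, 2003). Let $R',Y'$ be independent copies and put $\Gamma=R^\top R'$. Writing $y_s,y_s'$ for the rows of $Y,Y'$,

$$1+\chi^2=\mathbb Ee^{2\langle RY^\top,R'Y'^\top\rangle}=\mathbb E\prod_{s=1}^de^{2y_s^\top\Gamma y_s'}.$$

Given $\Gamma$, each factor has expectation $\prod_i(1-\sigma_i^2)^{-1/2}$ for numbers satisfying $\sum_i\sigma_i^2\le4\|\Gamma\|_F^2/d^2$. Since $\|\Gamma\|_F\le nH^2=o(d)$, eventually

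$$1+\chi^2\le\mathbb Ee^{4\|\Gamma\|_F^2/d}\le e^{8\|\mathbb ER\|_F^4/d}\ \mathbb Ee^{8\|\Gamma-\mathbb E\Gamma\|_F^2/d}.$$

By Hoeffding's lemma, each of the $p^2$ entries of $\Gamma-\mathbb E\Gamma$ is sub-Gaussian with variance proxy $nH^4=o(d)$. Hence both factors tend to one. ∎

### B.4 Proof of Theorem 5.2

Let $\Theta\in\mathbb R^{n\times p}$ have rows $\theta_i^\top$. The feature matrix is $\Theta U^\top$ plus standard Gaussian noise. Fix $\eta>0$.

**Step 1: side information.** For $j\le b$ and $r\le p$, put

$$\alpha_{jr}=c_jh^{\max(j,l_r)},\qquad\beta_{jr}=c_j'\sqrt d\,h^{\max(j,l_r)}.$$

Form $\Theta_j$ by adding $g_{jr}/\alpha_{jr}$ to column $r$ of $\Theta$, for every $r$. Form $U_j$ by adding $g'_{jr}/\beta_{jr}$ to column $r$ of $U$. All $g_{jr}\in\mathbb R^n$ and $g'_{jr}\in\mathbb R^d$ are independent standard Gaussians.

Let $\mathcal I$ consist of the labels and all $\Theta_j,U_j$. The $U_j$ are independent of the rest of $\mathcal I$ and have the same law under both hypotheses. By Lemma B.2(ii), additivity of relative entropy, Pinsker's inequality and (6), the two laws of $\mathcal I$ are at total variation distance $o(1)$.

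Set $M_0=0$, $N_0=0$, and

$$M_j=\mathbb E_P[\Theta\mid z_1,\dots,z_n,\Theta_1,\dots,\Theta_{j-1}],\qquad N_j=\mathbb E[U\mid U_1,\dots,U_j].$$

Let $\Delta M_{jr}$ and $\Delta N_{jr}$ be column $r$ of $\Delta M_j=M_j-M_{j-1}$ and of $\Delta N_j=N_j-N_{j-1}$. Lemma B.2(i) and $n=dh^2$ give

$$\mathbb E_P\|\Delta M_{jr}\|^2\le C_j\beta_{jr}^2/c_j'^2.$$

Stage $j$ lowers the posterior variance of each entry in column $r$ of $U$ by at most $\beta_{jr}^2/d^2$. Therefore

$$\mathbb E\|\Delta N_{jr}\|^2\le\beta_{jr}^2/d=c_j'^2\alpha_{jr}^2/c_j^2.$$

Choose $c_1',c_1,c_2',c_2,\dots$ in this order, each sufficiently large. By Markov's inequality, the event $\mathcal E$ that

$$\|\Delta M_{jr}\|^2\le\frac{\beta_{jr}^2}{4bp},\qquad\|\Delta N_{jr}\|^2\le\frac{\alpha_{jr}^2}{4bp}\qquad\text{for all }j,r\tag{8}$$

has probability at least $1-\eta$ under $P$. It is determined by $\mathcal I$, so it has probability at least $1-\eta-o(1)$ under $P'$.

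Replace each column increment that violates (8) by zero. We denote the resulting increments and partial sums with tildes.

**Step 2: exact simulation.** Telescoping gives

$$\Theta U^\top=\sum_{j=1}^b\Big[\Delta\tilde M_j(U-\tilde N_{j-1})^\top+(\Theta-\tilde M_j)\Delta\tilde N_j^\top\Big]+(\Theta-\tilde M_b)(U-\tilde N_b)^\top.$$

In the $j$th summand, replace $U$ by $U_j$ and $\Theta$ by $\Theta_j$. The resulting sum $S$ is a function of $\mathcal I$. The replacement adds the noise

$$\Xi=\sum_{j,r}\Big[\frac{\Delta\tilde M_{jr}\,g_{jr}'^\top}{\beta_{jr}}+\frac{g_{jr}\,\Delta\tilde N_{jr}^\top}{\alpha_{jr}}\Big].$$

Condition on $\Theta$, $U$ and the labels. Reveal the noises stage by stage in the order $g_1',g_1,g_2',g_2,\dots$. The coefficient of each noise is known before that noise is revealed. So each of the $2bp$ terms is a conditionally centered Gaussian element of $\mathbb R^{n\times d}$, with covariance at most $I/(4bp)$ by (8). The sum $\Sigma$ of these covariances is a function of $\mathcal I$ and satisfies $\Sigma\preceq I/2$.

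Using fresh randomness, draw $\Xi'\sim N(0,I/2-\Sigma)$ and $G\sim N(0,I/2)$. Under the same conditioning, for every fixed $\omega\in\mathbb R^{n\times d}$,

$$\mathbb Ee^{\mathrm i\langle\omega,\Xi+\Xi'\rangle}=e^{-\|\omega\|^2/4}\,\mathbb Ee^{\mathrm i\langle\omega,\Xi\rangle+\langle\omega,\Sigma\omega\rangle/2}=e^{-\|\omega\|^2/4}.$$

The last equality follows by integrating out the noises in reverse order. Hence $\Xi+\Xi'+G$ is standard Gaussian and independent of $\Theta$, $U$ and the labels. Under either hypothesis, the matrix

$$A=S+\Xi'+(\Theta-\tilde M_b)(U-\tilde N_b)^\top+G=\Theta U^\top+\Xi+\Xi'+G,$$

together with the labels, therefore has exactly the law $\mathcal D_{n,d}$.

**Step 3: removing the remainder.** Let $A^\circ=S+\Xi'+G$. It is generated from $\mathcal I$ by the same rule under both hypotheses. So its two laws, jointly with the labels, are at distance $o(1)$. It remains to compare $A$ with $A^\circ$ under each $Q\in\{P,P'\}$.

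On $\mathcal E$, their difference is $RY^\top$, where $R=\Theta-M_b$ and $Y=U-N_b$. Given $\mathcal I$, the matrices $R,Y,\Xi',G$ are independent. The rows of $R$ are conditionally independent, and $Y$ has independent centered Gaussian entries of variance at most $1/d$.

Let $H=d^{1/(8(b+1))}$, so that $nH^4=o(d)$. Obtain $\bar R$ from $R$ by setting rows of norm above $H$ to zero. The moment bounds in Lemma B.2(iii) give $\Pr(\bar R\ne R)\to0$ and $\mathbb E\|R-\bar R\|_F^2\to0$. By the first claim of that lemma and (6),

$$\mathbb E_Q\big\|\mathbb E_Q[\bar R\mid\mathcal I]\big\|_F^2\le Cnh^{b-1}+o(1)=C\sqrt{d\cdot nh^{2b}}+o(1)=o(\sqrt d).$$

Lemma B.3, applied conditionally on $\mathcal I$, shows that the conditional distance between $A$ and $A^\circ$ on $\mathcal E$ tends to zero in probability. Their laws, jointly with the labels, are thus within $\eta+o(1)$.

The triangle inequality bounds the distance in the theorem by $2\eta+o(1)$. Since $\eta$ was arbitrary, the proof is complete. ∎

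## C Proof of Theorem 5.1

**Part (a).** A network-wide batch has $n=K\lfloor T/b\rfloor\ge KT/(2b)$ samples. Even for heterogeneous agents, its average of a function $\chi$ has mean $\mathbb E_P\chi$ and variance at most $\mathbb E_P\chi^2/n$. Distinct vertices use independent batches, so the estimates $\hat v_\tau$ and $\hat m_\tau$ are unbiased.

Put $\gamma=1+d/n$. We prove by induction that, for unit vectors $u$,

$$\operatorname{Var}\hat m_\tau+\operatorname{Var}\langle u,\hat v_\tau\rangle\le C_b\,\gamma^{|\tau|-1}/n.\tag{9}$$

Summing over an orthonormal basis shows that (9) implies $\mathbb E\|\hat v_\tau\|^2\le C_b\gamma^{|\tau|}$.

Given the estimates at the children of the root, Hölder's inequality bounds either conditional variance by $(C_b/n)\prod_i\|\hat v_{\tau_i}\|^2$. By independence, its expectation is at most $C_b\gamma^{|\tau|-1}/n$.

The conditional mean is a multilinear form in the $\hat v_{\tau_i}$, of norm at most $C_b$. Replace its arguments by their means one at a time. The $i$th difference is linear in $\hat v_{\tau_i}-v_{\tau_i}$, with an independent coefficient. Its second moment is therefore at most

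$$\frac{C_b}n\,\gamma^{|\tau_i|-1}\prod_{j\ne i}\gamma^{|\tau_j|}\le\frac{C_b}n\,\gamma^{|\tau|-1}.$$

This proves (9).

Under the hypothesis of (a), $\gamma^{b-1}/n\to0$. So, with probability tending to one uniformly in the agents' laws, every moment is estimated within $\delta/2$. On that event $P\in S(u,\delta)$ for the selected grid point $u$. Since $e_P$ is uniformly bounded, the risk is at most $\sup_u\operatorname{val}S(u,\delta)+o(1)$. Lemma A.3 finishes the proof.

**Part (b).** Fix $\eta>0$ and choose $u$ with $\operatorname{val}S(u,0)\ge\epsilon_b-\eta$. By Lemma A.1(i) and the Arzelà–Ascoli theorem, the functions $e_P$ form a totally bounded subset of $C(X)$. Hence there are $P_1,\dots,P_J\in S(u,0)$ with

$$\operatorname{val}\{P_1,\dots,P_J\}\ge\epsilon_b-2\eta.$$

Pad them to a common dimension $p$. For a small fixed $s>0$, give every agent the law $P_{j,U}$ of

$$\big(\sqrt{1-2s^2}\,U\theta+sG,\ z\big),\qquad(\theta,z)\sim P_j,\quad G\sim N(0,I_d),$$

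where $U$ is drawn once, with i.i.d. $N(0,1/d)$ entries.

With probability tending to one, $\|U^\top U-I\|\le s^2$. On this event $P_{j,U}\in\mathcal P_d$, because $(1-2s^2)(1+s^2)+s^2\le1$. Moreover, its features are within $O(s)$ of $U(U^\top U)^{-1/2}\theta$ in the sense of Lemma A.1(ii). The latter is an isometric embedding of $P_j$ and has the same objective. For small enough $s$, we therefore have $\|e_{P_{j,U}}-e_{P_j}\|_\infty\le\eta$.

Rescaling all the $P_j$ by the same factor preserves equality of tree moments. Dividing the features by $s$, we can thus apply Theorem 5.2 with $n=KT$. It shows that the output laws of any algorithm under the $J$ hypotheses, averaged over $U$, are within $o(1)$ of one law $\pi$. The algorithm's worst-case risk is then at least

$$\max_j\int e_{P_j}\,d\pi-\eta-o(1)\ge\epsilon_b-3\eta-o(1),$$

uniformly over algorithms. Let $\eta\to0$.

**Part (c).** Increasing $b$ refines the sets $\{P:\mathbf m_b(P)=u\}$, so $\epsilon_b$ is nonincreasing. For $b$ as in Lemma A.2, the objectives of two laws in one such set differ by at most $2\eta$. A minimizer of one is $4\eta$-optimal for all of them, so $\epsilon_b\le4\eta$. ∎

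## D Proof of Theorem 5.3

The classical identity $\int_0^\infty\sin(\omega t)/\sinh(\pi\omega)\,d\omega=\frac12\tanh(t/2)$ gives

$$\ell_0(t)=\log2-\frac t2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega.\tag{10}$$

### D.1 Lower bound

We construct two laws with one-dimensional features and class $+1$. Half the mass is training data with $a=1$. The inner solution $s(x)>0$ is continuous and strictly decreasing. Let $s_0$ be its value at the midpoint of $X$.

Take an even $m\in\{b,b+1\}$ and independent uniform signs $\xi_1,\dots,\xi_m$. Put $Z=m^{-1/2}\sum_i\xi_i$ and $\chi=\prod_i\xi_i$. Under $P_\pm$, a validation feature equals $1$ with probability $q$. Otherwise it is $Z$ conditioned on $\chi=\pm1$.

Conditioning at most doubles a moment generating function, so both laws lie in $\mathcal P_1$. Given the label, their moments agree through degree $m-1$. In dimension one, a tree moment factors over vertices, and each vertex contributes a moment of degree at most $b-1$. Thus $\mathbf m_b(P_+)=\mathbf m_b(P_-)$.

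The objectives are $F_\pm(x)=\frac12V_\pm(s(x))$, where

$$V_\pm(s)=q\ell_0(s)+(1-q)\mathbb E\ell_0(sZ)\pm(1-q)\Delta(s),\qquad\Delta(s)=\mathbb E[\chi\,\ell_0(sZ)].$$

Choose $q$ so that the derivatives of the first two terms cancel at $s_0$. Since $\ell_0'(s_0)<0$ and $0<\mathbb E[Z\ell_0'(s_0Z)]\le1$, this is possible with $1-q\ge c$.

We have $\mathbb E[\chi\cos(\omega sZ)]=(-1)^{m/2}\sin^m(\omega s/\sqrt m)$. Insert this in (10), rescale $\omega$ by $s$, and differentiate to get

$$|\Delta'(s)|=\frac\pi{s^2}\int_0^\infty\sin^m\!\Big(\frac\omega{\sqrt m}\Big)\frac{\cosh(\pi\omega/s)}{\sinh^2(\pi\omega/s)}\,d\omega.$$

The integrand is nonnegative. On $[\frac\pi2\sqrt m,\frac\pi2\sqrt m+1]$, its first factor is at least $1/2$. Hence $|\Delta'(s_0)|\ge e^{-C\sqrt m}$.

The functions $V_\pm$ are convex with bounded second derivatives. At the interior point $s_0$ of $s(X)$, they have opposite slopes of magnitude $D=(1-q)|\Delta'(s_0)|\le1$. For any $x$, one of them is at least as large at $s(x)$ as at $s_0$. A step of length $cD$ from $s_0$ lowers that function by at least $c'D^2$. Thus $e_{P_+}(x)+e_{P_-}(x)\ge cD^2$ for all $x$, which gives $\epsilon_b\ge e^{-C\sqrt b}$. ∎

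### D.2 An approximation lemma

Differentiating (10) twice and applying Taylor's formula with integral remainder gives $\ell_0(t)=\log2-t/2+t^2\int e^{\mathrm i\omega t}\nu(d\omega)$, where $\int e^{3|\omega|}d|\nu|<\infty$. By the Leibniz rule, all the functions $\ell_0^{(p)}/p!$ and $\ell_0^{(p+1)}/p!$ then have the form

$$\psi(t)=\sum_{s=0}^2t^s\int e^{\mathrm i\omega t}\nu_s(d\omega),\qquad\int e^{|\omega|}d|\nu_s|\le C,\tag{11}$$

uniformly in $p\ge0$.

**Lemma D.1.** *Let $\psi$ satisfy (11), and let $j\ge r$. There is a polynomial $q_j(t_1,\dots,t_r)$, of degree at most $C(j^2e^{-i}+j)$ in $t_i$, such that*

$$\Big\|\psi\Big(\sum_{i\le r}\langle a,d_i\rangle\Big)-q_j\big(\langle a,d_1\rangle,\dots,\langle a,d_r\rangle\big)\Big\|_{L^2}\le Ce^{-j}$$

*for all $P\in\mathcal P$ and all vectors with $\|d_i\|\le C_0e^{-i}$. Here $C$ may depend on $C_0$.*

*Proof.* Discarding the frequencies $|\omega|>j$ costs $Ce^{-j}$. For the others, replace each factor of $\prod_ie^{\mathrm i\omega t_i}$ by its Taylor polynomial of degree less than $n_i=\lceil C(j^2e^{-i}+j)\rceil$.

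Write $t_i=\|d_i\|\xi_i$, where $\xi_i$ is the projection of $a$ on a unit vector. Put $\sigma_i=\sigma e^{-i}$ for a small constant $\sigma$. Using $|\xi|^n\le(n/\sigma_i)^{n/2}e^{\sigma_i\xi^2}$, the error in factor $i$ is at most

$$\frac{|jt_i|^{n_i}}{n_i!}\le\Big(\frac{e^2C_0^2j^2e^{-i}}{\sigma n_i}\Big)^{n_i/2}e^{\sigma_i\xi_i^2}\le e^{-2j}e^{\sigma_i\xi_i^2}.$$

The exact factors have modulus one. So the error in the product is at most $((1+e^{-2j})^r-1)\exp(\sum_i\sigma_i\xi_i^2)$, whose $L^4$ norm is $O(e^{-j})$ by Hölder's inequality. Multiply by $(\sum_it_i)^s$, integrate against $\nu_s$, and take real parts. ∎

### D.3 Upper bound

For an integer $L\ge1$, let $b_L\ge1$ be the least size for which, at every $x\in X$, some tree polynomial $y_L$ is within $e^{-L}$ of $y^*$ for all $P\in\mathcal P$. It is nondecreasing, and finite by Lemma A.2. We show that $b_L=O(L^2)$.

Fix $x$ and put $\psi=\partial_t\ell$. For suitable constants $\alpha,\kappa\in(0,1)$, the map

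$$\Phi(y)=y-\alpha\big(\mathbb E[\psi(\langle a,y\rangle,z)a]+xy\big)$$

satisfies $\|D\Phi\|\le1-\kappa$. Let $L$ be large and $r=\lceil5\log L\rceil$. We expand around $y=y_r=\sum_{i\le r}d_i$, where $d_1=y_1$ and $d_i=y_i-y_{i-1}$. Note that $\|y-y^*\|\le L^{-5}$ and $\|d_i\|\le Ce^{-i}$.

**Expansion.** For $0\le p\le L$ and $1\le j\le L$, let $q_{p,j}$ be the approximation to $\psi^{(p)}(\langle a,y\rangle,z)/p!$ given by Lemma D.1 with index $r+j$. Put $q_{p,0}=0$, and define

$$A_{j,p}[u_1,\dots,u_p]=-\alpha\,\mathbb E\Big[(q_{p,j}-q_{p,j-1})\prod_{i=1}^p\langle a,u_i\rangle\,a\Big].$$

Add $-\alpha xy$ to $A_{1,0}$ and $(1-\alpha x)I$ to $A_{1,1}$.

For $p\le L+1$, a product of $p+1$ unit projections of $a$ has $L^2$ norm at most $CL^p$. Also $\psi^{(p)}/p!$ is uniformly bounded on $\mathbb R$, by Cauchy's estimate on the strip $|\operatorname{Im}t|\le1$. Taylor's theorem therefore gives

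$$\Big\|\sum_{j,p}A_{j,p}[u,\dots,u]-\big(\Phi(y+u)-y\big)\Big\|\le Ce^{-r-L}\qquad(\|u\|\le L^{-3}).\tag{12}$$

The same estimates yield

$$\|A_{1,0}\|\le CL^{-5},\qquad\|A_{1,1}\|\le1-\kappa+CL^{-4},\qquad\|A_{1,p}\|\le CL^p,$$

and $\|A_{j,p}\|\le Ce^{-j}L^{p-5}$ for $j\ge2$. With $\gamma=1+\kappa/2$ and $L$ large, it follows that

$$\sum_{j,p}\gamma^j\|A_{j,p}\|L^{-3p}\le(1-\kappa/2)L^{-3}+CL^{-4}\le L^{-3}.\tag{13}$$

For $m\ge1$, define recursively

$$u_m=\sum_{j,p}\ \sum_{\substack{m_1+\dots+m_p=m-j\\ m_i\ge1}}A_{j,p}[u_{m_1},\dots,u_{m_p}],$$

where the term with $p=0$ occurs when $j=m$. Induction on partial sums, using (13), gives $\sum_m\gamma^m\|u_m\|\le L^{-3}$. Hence $u=\sum_mu_m$ solves $u=\sum_{j,p}A_{j,p}[u,\dots,u]$.

By (12) and contraction, $\|y+u-y^*\|\le Ce^{-r-L}$. The terms beyond $\bar m=\lceil L/\log\gamma\rceil$ contribute at most $e^{-L}L^{-3}$. So $y+\sum_{m\le\bar m}u_m$ is within $e^{-L}$ of $y^*$.

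**Size.** Each $d_i$ has size $b_i$. By Lemma D.1, applying $A_{j,p}$ adds at most

$$1+C\sum_{i\le r}b_i\big((r+j)^2e^{-i}+r+j\big)\le w(j):=C\Big(j^2\sum_{i\le r}b_ie^{-i}+jr^2b_r\Big)$$

to the total size of its arguments. The function $w$ is superadditive, so $u_m$ has size at most $w(m)$. Consequently, for large $L$,

$$b_L\le C\Big(L^2\sum_{i\le r}b_ie^{-i}+Lr^2b_r\Big).\tag{14}$$

In particular $b_L\le CL^2b_r$. Since $r=O(\log L)$, induction gives $b_L=O(L^3)$. The sum in (14) is therefore bounded, and its last term is $o(L^2)$. Hence $w(\bar m)$ and $b_L$ are both $O(L^2)$.

**The outer objective.** Expand $f(x,y+u)$ in the same way, using the derivatives of $\varphi$ and omitting the factor $-\alpha a$. The resulting scalar forms have norms at most $Ce^{-j}L^p$. Substitute the series for $u$, and let $f_m$ collect the terms with $j+\sum_im_i=m$. Then $\sum_m\gamma^m|f_m|\le C$ and $|\sum_mf_m-F_P(x)|\le Ce^{-L}$.

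Each $f_m$ is a linear combination of tree moments with at most $w(m)$ vertices, and its coefficients do not depend on $P$. Truncating at $\bar m$ shows that, for $b\ge CL^2$, the vector $\mathbf m_b(P)$ determines $F_P$ within $Ce^{-L}$, uniformly on $X$. As in Theorem 5.1(c), this gives $\epsilon_b\le Ce^{-L}$. Taking $L=\lfloor c\sqrt b\rfloor$, and enlarging $C$ to cover small $b$, proves the upper bound. ∎
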